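\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\epsilon}

\title{\bf On Sharp Thresholds for Screening Paired Features by Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PairS method of Roy, Sarkar, Dutta and Ghosh looks for marginally undetectable pairs of features through a maximum weight matching, with sample energy distances as weights. We ask how much energy a pair needs in order to be matched. We assume that the kernel is bounded, that all $d$ variables have the same marginal distribution, that the noise variables and the $d^{o(1)}$ signal pairs are independent, and that $\log d=o(n)$. There is then a sharp threshold. In suitable units it equals the top eigenvalue $b$ of the interaction part of the kernel, and no procedure that returns at most $d$ pairs does better in the minimax sense. The edge weights are dependent, and we describe the noise pairs that get matched through the unique solution of a fixed point equation. For exact screening, the minimax threshold is $2b$. With the Gaussian kernel, standard normal marginals and equal signal energies, PairS has a sharp threshold near $4.2\,b$. A change in its last step brings it arbitrarily close to $2b$ for every kernel and marginal covered by our assumptions.
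\end{abstract}

\section{Introduction}\label{intro}

In a binary classification problem, two variables may be useless separately and informative together. Such pairs are the target of interaction screening (see, e.g., \citealp{fan2015,kong2017,liu2020}). \citet{roy2022} proposed a model-free method for finding them, called PairS, which has two steps. The {\it first step} computes the sample energy distance between the two classes for every pair of variables, and splits the $d$ variables into $d/2$ disjoint pairs of largest total energy. The {\it second step} sorts these pairs and cuts the list at the largest ratio of consecutive energies.

Their Lemma 1 shows, under independence conditions, that the matching built from {\it population} energies contains all signal pairs. Every noise edge has weight zero in that matching. In the sample matching, the two members of a signal pair are each offered about $d$ spurious partners, and any exchange may rearrange the whole matching. So, how strong must a pair be to survive? And does the matching bring a statistical gain over a simple ranking of all pairs? The following example shows the answers.

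\begin{example}\label{ex1}
All variables are $N(0,1)$ in both classes. One pair is bivariate normal, with correlation $r_n$ in the first class and $-r_n$ in the second. The other variables are independent of this pair and of each other. Let $\cE$ be the energy distance of the pair for $\gamma(t)=1-e^{-t}$, and put $\theta=n_1n_2\cE/(2n\log d)$, where $n_1\asymp n_2$ are the class sizes, $n=n_1+n_2$ and $1\ll\log d\ll n$.
\end{example}

Each event below has probability tending to one above the stated value of $\theta$, and to zero below it. Here, $\varphi=(1+\sqrt5)/2$.
\begin{center}
\begin{tabular}{ll}\hline
Event & Threshold for $\theta$\\\hline
The signal pair has the largest sample energy of all pairs & $2\varphi^{-4}\approx0.292$\\
PairS returns the signal pair and nothing else & $\kappa\in(0.231,0.234)$\\
The optimal matching contains the signal pair & $\varphi^{-6}\approx0.056$\\\hline
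\end{tabular}
\end{center}
Thus, the matching finds the pair with less than a fifth of the energy needed to top the ranking. The reason is that the sample energy of a noise pair contains the chance marginal effects of its two members. These effects inflate the ranking, but the matching has to use every variable exactly once, and it offsets them.

In this article, we work with a bounded kernel, a common marginal distribution, independent noise and few signal pairs (see A1--A3 below). (a) We find the sharp threshold for the matching to contain all signal pairs, and show that it is minimax optimal, including the constant. (b) We describe the noise energies in the matching. This gives a necessary and a sufficient condition for exact screening by PairS, with no assumption on ratios of sample energies. The two conditions meet for the kernel and marginal of Example~\ref{ex1} when the signal energies are equal. (c) We modify the second step so that it comes arbitrarily close to the minimax threshold for exact screening.

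The closest probabilistic work is on planted matchings. \citet{moharrami2021} and \citet{ding2023} proved sharp recovery thresholds for independent edge weights, and \citet{kunisky2022} studied geometric weights. An entire perfect matching is planted in those models. Here only a few edges are planted, so the threshold is decided by the response of an optimal {\it noise} matching to the removal of a few vertices. The optimal value of such a matching is known to first order for independent Gaussian weights \citep{mordant2021}, but this is too coarse for our purpose. Moreover, our weights are computed from only $nd$ numbers, and they contain vertex effects of the same order as the matched weights. We use the cavity recursion for matchings \citep{mezard1986,aldous2001}, and we borrow from \citet{wastlund2012} the idea of squeezing its solution between alternating upper and lower bounds. The main new ingredients are a starting bound that holds at all vertices simultaneously (see Lemmas~\ref{good} and~\ref{prices}) and the uniqueness argument of Lemma~\ref{fixed}.

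Section~\ref{match} treats the first step of PairS, and Section~\ref{noise} treats the second. The modified method is given in Section~\ref{center}. Section~\ref{disc} lists what remains open, and Appendix~\ref{app} contains all proofs.

\section{Optimal Matching Based on Energy Distances}\label{match}

Let $\bF$ and $\bG$ be distributions on $\mathbb R^d$, with $d=d_n$ even. The data form a matrix $(Z_{ri})$ with $n$ independent rows, of which the first $n_1$ come from $\bF$ and the last $n_2$ from $\bG$. Let $\gamma$ be continuous and increasing on $[0,\infty)$, with $\gamma(0)=0$ and a non-constant completely monotone derivative. The energy distance of the pair $\{i,j\}$ is
\[
\cE_{ij}=2E\gamma(\tfrac12\|X-Y\|^2)-E\gamma(\tfrac12\|X-X'\|^2)-E\gamma(\tfrac12\|Y-Y'\|^2),
\]
where $X,X'$ and $Y,Y'$ are independent draws from the $\{i,j\}$ marginals of $\bF$ and $\bG$, respectively. Its estimator $\widehat\cE_{ij}$ replaces each expectation by the average over distinct sample points. Put
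\[
m=n_1n_2/n,\qquad \ell=2\log d,\qquad \theta_{ij}=m\cE_{ij}/\ell,\qquad w_{ij}=m\widehat\cE_{ij}/\ell .
\]
Let $\widehat P_n$ be any partition of $\{1,\ldots,d\}$ into pairs that maximizes the sum of the weights $w_{ij}$. The following assumptions are in force throughout.
\begin{enumerate}
\item[A1.] $\gamma$ is bounded, and is scaled so that $\sup\gamma=1$.
\item[A2.] Every univariate marginal of $\bF$ and $\bG$ equals a fixed absolutely continuous distribution $F_0$. There is a set $S_n$ of $s_n\ge1$ disjoint pairs such that these pairs and the remaining variables are mutually independent, under both $\bF$ and $\bG$.
\item[A3.] $n_1/n\to\pi_1\in(0,1)$, $d\to\infty$, $\log d=o(n)$ and $\log s_n=o(\log d)$.
\end{enumerate}
The joint distributions of the signal pairs are otherwise arbitrary, and they may change with $n$. Assumption A2 covers Examples 2 and 8 of \citet{roy2022}, which are their two examples with only paired signals. We write $N$ for the set of noise variables and $\theta_n=\min_{\{i,j\}\in S_n}\theta_{ij}$.

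Under A1, $1-\gamma$ is a mixture of decreasing exponentials. So, there is a map $\Phi$ from $\mathbb R^2$ to the unit sphere of a separable Hilbert space $\cH$ with
$1-\gamma(\tfrac12\|p-q\|^2)=\langle\Phi(p),\Phi(q)\rangle$, and $\cE_{ij}=\|E\Phi(X)-E\Phi(Y)\|^2$ \citep[see][]{sejdinovic2013a}. We take $\cH$ to be spanned by the range of $\Phi$, and let $J$ be the isometry with $J\Phi(s,t)=\Phi(t,s)$. For independent $Z,Z'\sim F_0$, the Hoeffding decomposition of $\Phi$ is
\[
\Phi(s,t)=\Phi_0+\Phi_1(s)+J\Phi_1(t)+\Phi_2(s,t),
\]
with $E\Phi_1(Z)=E\Phi_2(s,Z)=E\Phi_2(Z,t)=0$. Define Hilbert--Schmidt operators by
\[
Ax=E[x(Z)\Phi_1(Z)]\quad\text{and}\quad Bz=E[z(Z,Z')\Phi_2(Z,Z')]
\]
for $x\in L^2(F_0)$ and $z\in L^2(F_0\otimes F_0)$. Both $L^2$ norms are denoted by $|\cdot|$. Let
\[
b=\|BB^*\|\quad\text{and}\quad\Lambda=\|AA^*+JAA^*J+BB^*\|.
\]
These are the top eigenvalues of the covariance operators of $\Phi_2(Z,Z')$ and $\Phi(Z,Z')$. We have $\Lambda\ge b>0$, since energy distance separates distinct distributions with the same marginals.

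\subsection{Screening Property of the Optimal Matching}

The null tail of a single weight is governed by $\Lambda$. Our first result shows that the matching responds only to $b$.

\begin{theorem}\label{thm1}
Suppose that {\rm A1--A3} hold.
\begin{enumerate}
\item[(a)] If $\liminf\theta_n>b$, then $P[S_n\subseteq\widehat P_n]\to1$.
\item[(b)] If $\limsup\theta_n<b$, then $P[S_n\subseteq\widehat P_n]\to0$.
\end{enumerate}
\end{theorem}

The matching uses no knowledge of $F_0$ or of the signal distributions. Such knowledge would not lower the threshold in the worst case.

\begin{theorem}\label{thm2}
Suppose that {\rm A1} and {\rm A3} hold, and fix $F_0$ and $\theta>0$. For large $n$, there are models satisfying {\rm A2} with $s_n=1$ and $\theta_n=\theta$ such that the following holds when the position of the signal pair is uniformly distributed.
\begin{enumerate}
\item[(a)] If $\theta<b$, then $P[S_n\subseteq\widehat L_n]\to0$ for every data-based list $\widehat L_n$ of at most $d$ pairs.
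\item[(b)] If $\theta<2b$, then $P[\widehat L_n=S_n]\to0$ for every estimator $\widehat L_n$.
\end{enumerate}
\end{theorem}

\section{Noise Pairs in the Optimal Matching}\label{noise}

The second step of PairS has to separate the signal pairs from the matched noise pairs. To describe the latter, define
\[
W(x,y,z)=\|Ax+JAy+Bz\|^2\quad\text{and}\quad\Omega(a,t)=\max_{|z|^2\le t}\|a+Bz\|^2\quad(a\in\cH,\ t\ge0).
\]
Informally, about $d^{1-|x|^2}$ noise variables show the chance marginal effect $Ax$, and a pair shows the chance interaction $Bz$ with probability about $d^{-|z|^2}$. A typical variable with effect $Ax$ is therefore offered the weight $W(x,y,z)$ whenever $|y|^2+|z|^2<1$. Its price should be its best offer, net of the price of the partner. This leads to the operator
\begin{equation}\label{T}
Tv(a)=\max_{|y|^2+|z|^2\le1}\big\{\|a+JAy+Bz\|^2-v(Ay)\big\},
\end{equation}
which acts on continuous functions $v:\cH\to\mathbb R$.

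\begin{lemma}\label{fixed}
The equation $Tu=u$ has exactly one continuous solution. It satisfies $u(0)=b/2$. If $u_0(a)=\Omega(a,1)-b/2$, then $T^{2j}u_0\le T^{2j+1}u_0$ for all $j\ge0$, and $T^{2j}u_0$ increases uniformly to $u$.
\end{lemma}

Let $\cW$ be the set of values $W(x,y,z)$ subject to
\begin{equation}\label{constraints}
|x|\le1,\quad|y|\le1,\quad|x|^2+|y|^2+|z|^2\le2,\quad W(x,y,z)\ge u(Ax)+u(Ay),
\end{equation}
and let $\cW^\circ$ be the subset obtained when all four inequalities are strict. Taking $x=y=0$, and using $u\ge u_0\ge b/2$, we get $(b,2b)\subseteq\cW^\circ\subseteq\cW\subseteq[b,2\Lambda]$.

\begin{theorem}\label{thm3}
Suppose that {\rm A1--A3} hold, and fix $\eps>0$. With probability tending to one, every optimal matching of $N$ has the following properties.
\begin{enumerate}
\item[(a)] All but $\eps d$ of its weights are within $\eps$ of $b$.
\item[(b)] Each of its weights is within $\eps$ of $\cW$.
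\item[(c)] Each point of $\cW^\circ$ is within $\eps$ of one of its weights.
\end{enumerate}
Further, the largest weight over all pairs in $N$, matched or not, tends to $2\Lambda$ in probability.
\end{theorem}

\subsection{Screening Property of PairS}

Let $w_{(1)}\le\cdots\le w_{(d/2)}$ be the weights in $\widehat P_n$, and let $\widehat t_n$ maximize $w_{(k+1)}/w_{(k)}$. PairS returns the set $\widehat S_n$ of matched pairs with weight at least $w_{(\widehat t_n+1)}$. It has the {\it exact screening property} (ESP) if $P[\widehat S_n=S_n]\to1$.

Put $\kappa^-=\sup\cW^\circ$ and $\kappa^+=\sup\cW$. Let $g$ be the supremum of $t/s$ over non-empty intervals $(s,t)\subseteq[b,\kappa^+]$ that miss $\cW^\circ$, with $g=1$ if there is none. Then $2b\le\kappa^-\le\kappa^+\le2\Lambda$ and $1\le g\le\Lambda/b$. Let $\rho_n$ be the largest ratio of consecutive ordered signal energies, with $\rho_n=1$ if $s_n=1$.

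\begin{theorem}\label{thm4}
Suppose that {\rm A1--A3} hold. If $\liminf\theta_n/\max\{g,\rho_n\}>\kappa^+$, then PairS has ESP. If $\limsup\theta_n<\kappa^-$, then $P[\widehat S_n=S_n]\to0$.
\end{theorem}

\begin{remark}
\citet{roy2022} indicate that PairS has ESP under analogues of their conditions for marginal screening. One of these is an assumed bound on the ratios of the sample noise energies, and another keeps the signal energies above $\sqrt{\log d/n}$. Under A1--A3 and for bounded $\rho_n$, Theorem~\ref{thm4} needs neither, and energies of order $\log d/n$ suffice. The theorem and its proof are unchanged if $\widehat t_n$ is restricted to the upper half of the list, as in their algorithm.
\end{remark}

The two conditions of Theorem~\ref{thm4} meet for the kernel and marginal of Example~\ref{ex1}.

\begin{theorem}\label{thm5}
Let $\gamma(t)=1-e^{-t}$ and $F_0=N(0,1)$. Then $b=\varphi^{-6}$, $\Lambda=\varphi^{-4}$, and both $\cW$ and the closure of $\cW^\circ$ equal $[b,\kappa]$, where
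\[
\kappa=\max_{|x|\le1}\Omega(Ax,1)\in(0.231,0.234).
\]
Hence, if {\rm A2} and {\rm A3} hold and $\rho_n\to1$, then $P[\widehat S_n=S_n]$ tends to one when $\liminf\theta_n>\kappa$, and to zero when $\limsup\theta_n<\kappa$.
\end{theorem}

In this case $2b<\kappa<2\Lambda$. The matching leaves out the heaviest noise pairs, so PairS succeeds at energies where every cut of the full ranking fails. Still, it needs more than twice the energy allowed by Theorem~\ref{thm2}(b).

\section{Screening Using Centered Energy Distances}\label{center}

The remaining loss arises because the second step sees the marginal effects again. We remove them by centering. For a pair $\{i,j\}$, put
\[
\widetilde\Phi_r=\Phi(Z_{ri},Z_{rj})-\frac1n\sum_{r'=1}^n\big\{\Phi(Z_{ri},Z_{r'j})+\Phi(Z_{r'i},Z_{rj})\big\},\quad
\widetilde\cE_{ij}=\Big\|\frac1{n_1}\sum_{r\le n_1}\widetilde\Phi_r-\frac1{n_2}\sum_{r>n_1}\widetilde\Phi_r\Big\|^2 .
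\]
This can be computed from $\gamma$ and the data, and it is needed only for the $d/2$ matched pairs. For a product kernel, it is a multiple of the Lancaster interaction statistic of \citet{sejdinovic2013b} for the two variables and the class label. By Theorem~\ref{thm3}(a), the matching itself estimates the unknown $b$. So, we fix $\eta>0$ and define
\[
\widetilde S_n=\Big\{\{i,j\}\in\widehat P_n:\ \widetilde\cE_{ij}>(2+\eta)\,{\rm median}\big\{\widehat\cE_{kl}:\{k,l\}\in\widehat P_n\big\}\Big\}.
\]

\begin{theorem}\label{thm6}
If {\rm A1--A3} hold and $\liminf\theta_n>(2+\eta)b$, then $P[\widetilde S_n=S_n]\to1$.
\end{theorem}

No condition on $\rho_n$ is needed here. Since $\eta$ is arbitrary, Theorems~\ref{thm2}(b) and~\ref{thm6} show that $2b$ is the minimax threshold for exact screening under A1--A3.

\section{Discussion}\label{disc}

Under A1--A3, the matching step of PairS is optimal down to the constant. The ratio step need not be, and centering repairs it. For general $\gamma$ and $F_0$, we have only bracketed the threshold of the unmodified PairS: we do not know whether $\kappa^-=\kappa^+$ and $g=1$ always hold. Our proofs also do not cover dependent noise, unequal marginals, marginal signals or unbounded $\gamma$. All results are asymptotic, and we have not studied their accuracy at moderate $d$.

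{\small
\begin{thebibliography}{99}
\bibitem[Aldous(2001)]{aldous2001} Aldous, D. (2001). The $\zeta(2)$ limit in the random assignment problem. {\it Random Structures Algorithms} 18, 381--418.
\bibitem[Dembo and Zeitouni(1998)]{dembo1998} Dembo, A. and O. Zeitouni (1998). {\it Large Deviations Techniques and Applications} (2nd ed.). Springer.
\bibitem[Ding et al.(2021)]{ding2023} Ding, J., Y. Wu, J. Xu and D. Yang (2021). The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.
\bibitem[Fan et al.(2015)]{fan2015} Fan, Y., Y. Kong, D. Li and Z. Zheng (2015). Innovated interaction screening for high-dimensional nonlinear classification. {\it Ann. Statist.} 43, 1243--1272.
\bibitem[Klein and Rio(2005)]{klein2005} Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. {\it Ann. Probab.} 33, 1060--1077.
\bibitem[Kong et al.(2017)]{kong2017} Kong, Y., D. Li, Y. Fan and J. Lv (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. {\it Ann. Statist.} 45, 897--922.
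\bibitem[Kunisky and Niles-Weed(2022)]{kunisky2022} Kunisky, D. and J. Niles-Weed (2022). Strong recovery of geometric planted matchings. In {\it Proc. ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem[Liu and Ruan(2020)]{liu2020} Liu, K. and F. Ruan (2020). A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.
\bibitem[McDiarmid(1989)]{mcdiarmid1989} McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.
\bibitem[M\'ezard and Parisi(1986)]{mezard1986} M\'ezard, M. and G. Parisi (1986). Mean-field equations for the matching and the travelling salesman problems. {\it Europhys. Lett.} 2, 913--918.
\bibitem[Moharrami et al.(2021)]{moharrami2021} Moharrami, M., C. Moore and J. Xu (2021). The planted matching problem: Phase transitions and exact results. {\it Ann. Appl. Probab.} 31, 2663--2720.
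\bibitem[Mordant and Segers(2021)]{mordant2021} Mordant, G. and J. Segers (2021). Maxima and near-maxima of a Gaussian random assignment field. {\it Statist. Probab. Lett.} 173, 109087.
\bibitem[Rasmussen and Williams(2006)]{rasmussen2006} Rasmussen, C. E. and C. K. I. Williams (2006). {\it Gaussian Processes for Machine Learning}. MIT Press.
\bibitem[Roy et al.(2022)]{roy2022} Roy, S., S. Sarkar, S. Dutta and A. K. Ghosh (2022). On exact feature screening in ultrahigh-dimensional binary classification. arXiv:2205.03831.
\bibitem[Sejdinovic et al.(2013a)]{sejdinovic2013a} Sejdinovic, D., B. Sriperumbudur, A. Gretton and K. Fukumizu (2013a). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. {\it Ann. Statist.} 41, 2263--2291.
\bibitem[Sejdinovic et al.(2013b)]{sejdinovic2013b} Sejdinovic, D., A. Gretton and W. Bergsma (2013b). A kernel test for three-variable interactions. In {\it Advances in Neural Information Processing Systems} 26.
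\bibitem[W\"astlund(2012)]{wastlund2012} W\"astlund, J. (2012). Replica symmetry of the minimum matching. {\it Ann. of Math.} 175, 1061--1091.
\end{thebibliography}}

\appendix
\section{Proofs and Mathematical Details}\label{app}

We write `whp' for probability tending to one. We write `wop' (with overwhelming probability) if, for every $p$, the failure probability is at most $d^{-p}$ for large $n$. Constants hidden in $O(\eps)$ do not depend on $n$ or $\eps$. A variable $i$ is identified with its column $(Z_{1i},\ldots,Z_{ni})$. We use two inequalities for a function $Y$ of independent random elements $X_1,X_2,\ldots$
\begin{enumerate}
\item[(I)] \citep{mcdiarmid1989} If changing $X_r$ changes $Y$ by at most $M_r$, then $P[|Y-EY|\ge x]\le2\exp(-2x^2/\sum_rM_r^2)$.
\item[(II)] \citep[Theorems 1.1 and 1.2]{klein2005} Let $Y$ be the supremum of countably many sums $\sum_rs_r(X_r)$. Suppose that the terms are centered and bounded by $M$, and that each sum has variance at most $\sigma^2$. Then $P[|Y-EY|\ge x]\le2\exp\{-x^2/(2\sigma^2+4M\,EY+3Mx)\}$.
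\end{enumerate}

\subsection{The price function}

Since $J\Phi_2(s,t)=\Phi_2(t,s)$, we have $\Omega(Ja,t)=\Omega(a,t)$. We also have
\begin{equation}\label{slope}
\Omega(a,t+\delta)\ge\Omega(a,t)+b\delta\quad\text{for }\delta>0.
\end{equation}
Indeed, let $z$ attain $\Omega(a,t)$, and take $e$ with $|e|=1$ and $\|Be\|^2=b$. Let $S$ be the centered random variable supported on the two roots of $s^2+2s\langle z,e\rangle=\delta$. Then $|z+Se|^2\le t+\delta$ and $ES^2=\delta$, so that $E\|a+B(z+Se)\|^2=\Omega(a,t)+b\delta$.

The operators $A$ and $B$ are compact. Hence $\cK=\{Ax:|x|\le1\}$ is compact, and the maximum in \eqref{T} is attained. The functions $Tv$ are Lipschitz on bounded sets, with constants free of $v$. The operator $T$ reverses order, and $\sup_\cH|Tv-Tv'|\le\max_\cK|v-v'|$.

\begin{proof}[\bf Proof of Lemma \ref{fixed}]
From the definitions, $Tu_0(0)=b/2=u_0(0)$. Taking $y=0$ in \eqref{T} shows that $Tv\ge u_0$ whenever $v(0)=b/2$. So $u_0\le Tu_0$ and $u_0\le T^2u_0$. It follows that $v_j=T^{2j}u_0$ increases, $Tv_j$ decreases, and $u_0\le v_j\le Tv_j\le Tu_0$. Both sequences converge uniformly on $\cK$, and hence on $\cH$. Their limits $u^-\le u^+$ satisfy $Tu^\pm=u^\mp$ and $u^\pm(0)=b/2$.

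Suppose that $\Delta=\max_\cK(u^+-u^-)>0$. By weak compactness, there is an $x$ of least norm in the unit ball with $(u^+-u^-)(Ax)=\Delta$, and $x\ne0$. For $0<h<1$, put $x_h=(1-h)x$, and let $(y_h,z_h)$ attain the maximum in $u^+(Ax_h)=Tu^-(Ax_h)$. Along some sequence $h\to0$, these points converge weakly to a feasible point $(y,z)$, and
\begin{equation}\label{opt}
u^+(Ax)=W(x,y,z)-u^-(Ay).
\end{equation}
Since $u^-(Ax)\ge W(x,y,z)-u^+(Ay)$, we get $(u^+-u^-)(Ay)\ge\Delta$. Thus $|y|\ge|x|$, which gives $1-|x_h|^2\ge|z|^2+h|x|^2$. Use $x_h$ as the partner in $u^-(Ay)=Tu^+(Ay)$. By \eqref{slope} and \eqref{opt},
\[
u^+(Ax_h)-u^+(Ax)\ge W(x_h,y,z)-W(x,y,z)+bh|x|^2 .
\]
On the other hand, using $(y_h,z_h)$ in $Tu^-(Ax)$ gives
\[
u^+(Ax_h)-u^+(Ax)\le W(x_h,y_h,z_h)-W(x,y_h,z_h).
\]
Together, these yield $b|x|^2\le-2\langle Ax,JA(y_h-y)+B(z_h-z)\rangle\to0$, a contradiction. So $u^+=u^-$ on $\cK$, and hence on $\cH$.

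Now let $u$ be any continuous solution, and let $(y,z)$ attain $Tu(0)$. By \eqref{slope},
\[
u(0)+u(Ay)=W(0,y,z)\le\Omega(Ay,1)-b|y|^2\le u(Ay)+u(0)-b|y|^2.
\]
So $y=0$ and $u(0)=b/2$. Then $u\ge u_0$, and $v_j\le u\le Tv_j$ for all $j$. This proves uniqueness.
\end{proof}

\subsection{Moderate deviations of the weights}

Put $c_r=\sqrt m/n_1$ for $r\le n_1$, and $c_r=-\sqrt m/n_2$ otherwise. Then $\sum c_r=0$, $\sum c_r^2=1$ and $\max|c_r|=O(n^{-1/2})$. Define
\[
\xi_i=\ell^{-1/2}\sum_rc_r\Phi_1(Z_{ri}),\qquad\zeta_{ij}=\ell^{-1/2}\sum_rc_r\Phi_2(Z_{ri},Z_{rj}).
\]
Expanding the square, we obtain
\begin{equation}\label{weight}
w_{ij}=\|U_{ij}\|^2-D_{ij}/\ell,\qquad U_{ij}=\ell^{-1/2}\sum_rc_r\Phi(Z_{ri},Z_{rj})=\xi_i+J\xi_j+\zeta_{ij}.
\end{equation}
Here $D_{ij}\in[0,1]$ is the convex combination, with coefficients $m/n_1$ and $m/n_2$, of the two within-class averages in $\widehat\cE_{ij}$. Note that $\|EU_{ij}\|^2=\theta_{ij}$ and $\zeta_{ji}=J\zeta_{ij}$.

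A {\it normalized sum} is $Y=\ell^{-1/2}\sum_rc_rY_r$, where the $Y_r$ are independent centered elements of a separable Hilbert space, bounded by a fixed constant. Since $E\|Y\|^2=O(1/\ell)$, (I) gives a constant $c>0$ such that
\begin{equation}\label{crude}
P[\|Y\|>t]\le d^{-ct^2}\quad\text{for each fixed $t>0$ and large $n$.}
\end{equation}
Put $\delta_n=(\ell/n)^{1/4}$, so that $\delta_n\to0$ and $n\delta_n^2/\ell\to\infty$.

\begin{lemma}\label{mdp}
Let $L$ be a compact operator, and fix $t\ge0$, $\eps>0$ and $h$ in the domain of $L$. There is a $\delta>0$ such that, for large $n$ and uniformly over normalized sums with $\|\ell\,{\rm Cov}(Y)-LL^*\|\le\delta_n$,
\[
P\big[{\rm dist}(Y,\{Lh':|h'|^2\le t\})>\eps\big]\le d^{-t-\delta}\quad\text{and}\quad P[\|Y-Lh\|<\eps]\ge d^{-|h|^2-o(1)}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Consider any sequence of such sums. The summands of $(\log d)Y$ are $O(\sqrt{\ell/n})=o(1)$. So, a Taylor expansion gives
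$\log E\exp\{(\log d)\langle v,Y\rangle\}=(\log d)\{|L^*v|^2/4+o(1)\}$ for every $v$. Let $\Pi$ be an orthogonal projection of finite rank. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo1998}, $\Pi Y$ obeys a large deviation principle with speed $\log d$ and good rate function $a\mapsto\inf\{|h'|^2:\Pi Lh'=a\}$.

Apply (II) to $\|(1-\Pi)Y\|$, with $M=o(1/\ell)$ and $\sigma^2\le(\|(1-\Pi)L\|^2+\delta_n)/\ell$. For any $p$, this gives $P[\|(1-\Pi)Y\|>\eps/3]\le d^{-p}$ once $\|(1-\Pi)L\|$ is small enough. Both claims follow. They hold uniformly because the sequence was arbitrary.
\end{proof}

Let $E'$ denote expectation over an independent $Z'\sim F_0$. Call a column $k$ {\it regular} if, for an independent column $l$, the operator $\ell\,{\rm Cov}\{(\xi_l,\zeta_{kl})\mid\text{column }k\}$ is within $\delta_n$ of its mean $AA^*\oplus BB^*$. Call a set of columns regular if its members are regular and
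\begin{equation}\label{orth}
\Big\|\sum_rc_r^2E'[\Phi_2(Z',Z_{rk})\otimes\Phi_2(Z',Z_{rl})]\Big\|\le\delta_n
\end{equation}
for all distinct members $k,l$. For independent columns, the operator in \eqref{orth} has mean zero. Both operators are sums of $n$ independent terms of Hilbert--Schmidt norm $O(1/n)$. By (I), every column is regular and $N$ is regular, wop. Given a regular column $k$, Lemma~\ref{mdp} applies to $(\xi_l,\zeta_{kl})$ with $L=A\oplus B$, and to each of $\zeta_{kl}$ and $\zeta_{lk}$ with $L=B$.

The next lemma replaces the independence of the edges at a vertex.

\begin{lemma}\label{hit}
Fix $t\in(0,1)$, $\eps>0$, $q\in\mathbb N$ and a compact set $\mathcal C\subset\cH$. Let $V$ be a given regular set of between $d^t$ and $d$ columns, and let $i$ be an independent column. Then the following holds wop, uniformly in $V$. For every $a\in\mathcal C$, at least $q$ members $k$ of $V$ satisfy $\|a+\zeta_{ik}\|^2\ge\Omega(a,t)-\eps$.
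\end{lemma}

\begin{proof}[\bf Proof]
By splitting $V$ into $q$ parts and decreasing $t$ slightly, we may take $q=1$. We have $\Omega(a,t)^{1/2}=\sup_{\|v\|=1}\{\langle v,a\rangle+\sqrt t\,|B^*v|\}$, and finitely many $v$ approximate this supremum uniformly on $\mathcal C$. So, fix a unit vector $v$ and $\eta>0$, and put $\tau=\sqrt t\,|B^*v|$. It is enough to show that $\max_k\langle v,\zeta_{ik}\rangle\ge\tau-3\eta$ wop.

Fix $K\in\mathbb N$, and let $Y$ be the average of the $K$ largest values of $\langle v,\zeta_{ik}\rangle$, $k\in V$. It is the maximum of the averages over subsets of size $K$. By regularity, each such average has variance at most $(b/K+2\delta_n)/\ell$. Hoeffding's inequality gives $EY=O(1)$. Hence (II), with $M=o(1/\ell)$, gives
\[
P[|Y-EY|\ge\eta]\le d^{-K\eta^2/(2b)}\quad\text{for large }n.
\]
By Lemma~\ref{mdp}, each $k$ satisfies $\langle v,\zeta_{ik}\rangle>\tau-\eta$ with probability at least $d^{-t+\delta}$, for some $\delta>0$. The number of such $k$ is at most $d$, and its mean tends to infinity. So it is at least $K$ with probability at least $1/d$, and $P[Y>\tau-\eta]\ge1/d$. For large $K$, this forces $EY\ge\tau-2\eta$. Thus $P[Y<\tau-3\eta]\le d^{-K\eta^2/(2b)}$, and $K$ is arbitrary.
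\end{proof}

\subsection{The cost of removing two variables}

For a set $V$ of even size, let $M(V)$ be the largest weight of a perfect matching of $V$. For $R\subseteq V$ of even size, put $f_V(R)=M(V)-M(V\setminus R)$. Considering the partners of $i$ and $j$, we get
\begin{equation}\label{rec}
f_V(i,j)=\max\Big\{w_{ij},\ \max_{k\ne l\in V\setminus\{i,j\}}\big[w_{ik}+w_{jl}-f_{V\setminus\{i,j\}}(k,l)\big]\Big\}.
\end{equation}
If $\{i,j\}$ lies in an optimal matching, then $f_V(i,j)=w_{ij}$. If $w_{ij}$ exceeds the inner maximum, then $\{i,j\}$ lies in every optimal matching. Moreover, $R$ has a partition $\mathcal R$ into pairs with
\begin{equation}\label{paths}
f_V(R)\ge\sum_{\{k,l\}\in\mathcal R}f_V(k,l).
\end{equation}
To see this, take optimal matchings of $V$ and $V\setminus R$. Their symmetric difference consists of alternating cycles, and of alternating paths that pair up $R$. The quantity $f_V(R)$ is the sum of the losses from switching the first matching along these components. A cycle has non-negative loss. Switching along a path from $k$ to $l$ gives a perfect matching of $V\setminus\{k,l\}$, so its loss is at least $f_V(k,l)$.

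In the next two lemmas, $V\subseteq N$ is a fixed set of even size at least $d/2$.

\begin{lemma}\label{typical}
Fix $\eta>0$. Then wop, in every optimal matching of $V$, all but $\eta d$ edges $\{i,j\}$ satisfy $\|\xi_i\|,\|\xi_j\|\le\eta$ and $|w_{ij}-b|\le\eta$.
\end{lemma}

\begin{proof}[\bf Proof]
Fix $p$ and a small $\eps>0$. By \eqref{crude}, there is a $C_0\ge1$ that bounds all weights in $V$ with probability at least $1-d^{-p}$. Consider the number of $i$ with $\|\xi_i\|>\eps$, and the largest number of disjoint edges with $\|\zeta_{ij}\|^2>b+\eps$. Both have mean $o(d)$ by Lemma~\ref{mdp}, and both change by at most one when a column is changed. By (I), both are at most $\eps d/C_0$ wop. On these events, $\sum(w_{ij}-b)_+=O(\eps)d$ for every matching.

Now reveal the columns one at a time, skipping those with $\|\xi_i\|>\eps$. Match a new column $i$ to a waiting column $k$ with $\|\zeta_{ik}\|^2\ge b-\eps$ if there is one, and let it wait otherwise. By Lemma~\ref{hit} with $a=0$ and $t$ close to one, the number of waiting columns never exceeds $\eps d+1$, wop. Complete the matching arbitrarily. All weights are at least $-1/\ell$, so $M(V)\ge b|V|/2-O(\eps)d$.

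Hence $\sum|w_{ij}-b|=O(\eps)d$ for every optimal matching. Taking $\eps$ much smaller than $\eta^2$ completes the proof.
\end{proof}

Lemma~\ref{typical} shows that most matched pairs cost about $b$ to remove. We need the same for a positive fraction of all pairs, with a failure probability small enough for a union bound.

\begin{lemma}\label{good}
Fix $\eps\in(0,1)$ and $p>0$. Call $\{k,l\}\subseteq V$ good if $\|\xi_k\|,\|\xi_l\|\le\eps$ and $f_V(k,l)\le b+\eps$. There is a $\delta>0$ such that, for large $n$, there are at least $\delta d^2$ good pairs with probability at least $1-d^{-p}$.
\end{lemma}

\begin{proof}[\bf Proof]
Choose $C_0$ that bounds all weights in $V$ with probability at least $1-d^{-p-1}$. Let $\bar M$ be the analogue of $M$ for the weights $\min\{w_{ij},C_0\}$. By \eqref{weight}, changing one entry of one column changes each truncated weight at that column by $O((n\ell)^{-1/2})$. A matching uses only one such edge, so the same bound holds for $\bar M$.

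Let $V_0,Q,Q'$ be disjoint subsets of $V$, with $|Q|=|Q'|=q$ and $|V_0|+q$ even. Given the columns in $V_0$, the difference $\bar M(V_0\cup Q')-\bar M(V_0\cup Q)$ has mean zero and depends on $2qn$ independent entries. By (I),
\begin{equation}\label{swap}
P\big[\bar M(V_0\cup Q')-\bar M(V_0\cup Q)\ge q\eps/2\big]\le2d^{-2\alpha q},
\end{equation}
where $\alpha\in(0,1)$ depends on $\eps$ and $C_0$, but not on $q$. Fix $q$ with $\alpha q>p+1$, and put $\delta=1/(100q^2)$. By Lemma~\ref{mdp}, we can choose $0<\eta<\min\{b,\eps/2,1/(100q)\}$ so small that, for every regular column $k$,
\begin{equation}\label{heavy}
P\big[\|\zeta_{ik}\|\ge\sqrt{b-\eta}-2\eta\ \big|\ \text{column }k\big]\le d^{-1+\alpha}.
\end{equation}

Let $\mathcal B$ be the event that there are fewer than $\delta d^2$ good pairs, although $V$ is regular, no weight is truncated, and the conclusion of Lemma~\ref{typical} holds. It is enough to show that $P[\mathcal B]\le4d^{-\alpha q}$.

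On $\mathcal B$, fix an optimal matching, and pick disjoint sets $I,Q'\subseteq V$ of size $q$ uniformly at random. With probability at least $1/2$, every vertex of $I\cup Q'$ lies on an edge as in Lemma~\ref{typical}, and $I\cup Q'$ contains no good pair. Such matched edges are themselves good. So, the set $Q$ of partners of $I$ is disjoint from $I\cup Q'$. We have $f_V(I\cup Q)\le q(b+\eta)$, whereas \eqref{paths} gives $f_V(I\cup Q')\ge q(b+\eps)$. With $V_0=V\setminus(I\cup Q\cup Q')$, it follows that
\[
M(V_0\cup Q')-M(V_0\cup Q)=f_V(I\cup Q')-f_V(I\cup Q)\ge q\eps/2 .
\]
Also, each of the $q$ matched edges between $I$ and $Q$ satisfies the inequality in \eqref{heavy}.

For given $I$ and $Q'$, there are at most $d^q$ ways to assign partners to $I$. For each assignment, the event in \eqref{swap} does not involve the columns in $I$. Given all other columns, the $q$ events in \eqref{heavy} are independent. Therefore,
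\[
\tfrac12P[\mathcal B]\le d^q\cdot d^{-q(1-\alpha)}\cdot2d^{-2\alpha q}=2d^{-\alpha q}.\qedhere
\]
\end{proof}

For a given $\eps>0$, call a column $k$ {\it ordinary for $V\subseteq N$} if $(\xi_l,\zeta_{kl})$ is within $\eps$ of $\{(Ay,Bz):|y|^2+|z|^2\le1\}$ for every $l\in V\setminus\{k\}$. This property passes to subsets of $V$. By Lemma~\ref{mdp}, there is a $\delta>0$ such that
\begin{equation}\label{ordprob}
P[k\text{ is not ordinary for }V\mid\text{column }k]\le d^{-\delta}\quad\text{for regular }k.
\end{equation}
The same lemma shows that whp every $\xi_i$ is within $\eps$ of $\cK$. We intersect with this event from now on. Let $v$ be $u$ or one of the functions $T^ju_0$. By \eqref{T} and \eqref{weight}, a column $k$ that is ordinary for $V$ satisfies
\begin{equation}\label{ord}
w_{kl}-v(\xi_l)\le Tv(\xi_k)+O(\eps)\quad\text{for all }l\in V\setminus\{k\}.
\end{equation}

\begin{lemma}\label{prices}
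Fix $\eps>0$ and $q\ge0$. Then whp, for all $R\subseteq N$ of even size at most $q$ and all distinct $i,j\in N\setminus R$,
\[
f_{N\setminus R}(i,j)\ge u(\xi_i)+u(\xi_j)-\eps .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Call $v$ {\it valid} if the statement holds, for all $\eps$ and $q$, with $v$ in place of $u$. By Lemma~\ref{fixed}, it is enough to show that $u_0,T^2u_0,T^4u_0,\ldots$ are valid. Write $V=N\setminus(R\cup\{i,j\})$.

{\it Step 1: $u_0$ is valid.} Fix $(R,i,j)$, and apply Lemma~\ref{good} to $V$ with $p=q+3$. If there are $\delta d^2$ good pairs, then the set $V_1$ of vertices with at least $\delta d$ good partners has size at least $\delta d$. This set, and the sets of good partners, depend only on the columns in $V$. Apply Lemma~\ref{hit}, with $\mathcal C=\cK$ and $t$ close to one, to column $i$ and $V_1$. Apply it also to column $j$ and the set of good partners of each $k\in V_1$. We obtain a good pair $\{k,l\}$ with
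\[
w_{ik}\ge\Omega(\xi_i,1)-O(\eps)\quad\text{and}\quad w_{jl}\ge\Omega(\xi_j,1)-O(\eps).
\]
By \eqref{rec}, $f_{V\cup\{i,j\}}(i,j)\ge u_0(\xi_i)+u_0(\xi_j)-O(\eps)$. The failure probability is $O(d^{-q-3})$, and there are $O(d^{q+2})$ choices of $(R,i,j)$. Note that this step uses only that each of $i$ and $j$ is independent of $V$. They need not be independent of each other.

{\it Step 2: if one of these functions $v$ is valid, then so is $T^2v$.} Use \eqref{rec}, \eqref{ord}, the inequality $v\le Tv$, and the validity of $v$ with $q+4$ in place of $q$. Whp, for all $(R,i,j)$ and all distinct $k,l\in V$ that are ordinary for $V$, we get
\begin{equation}\label{upper}
f_V(k,l)\le Tv(\xi_k)+Tv(\xi_l)+O(\eps).
\end{equation}
By compactness and continuity, there is a finite set of points $y$ with $|y|<1$ such that
\[
T^2v(a)\le\max_y\big\{\Omega(a+JAy,1-|y|^2)-Tv(Ay)\big\}+\eps\quad\text{for all }a\in\cK .
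\]
For each such $y$, the number of $k\in N$ with $\|\xi_k-Ay\|<\eps$ is binomial, with mean at least $d^{1-|y|^2-o(1)}$. By \eqref{ordprob} and Markov's inequality, whp most of these columns are ordinary for $N$. Hence whp all the sets
\[
V_{i,y}=\{k\in N\setminus\{i\}:\|\xi_k-Ay\|<\eps,\ k\text{ is ordinary for }N\setminus\{i\}\}
\]
have size at least $d^{1-|y|^2-o(1)}$. The set $V_{i,y}$ does not depend on column $i$. So, Lemma~\ref{hit} applies to it with $t$ slightly below $1-|y|^2$, and we may take a union bound over $i$ and $y$. Thus whp each $i\in N$ has $q+3$ partners $k$ that are ordinary for $N\setminus\{i\}$ and satisfy
\[
w_{ik}-Tv(\xi_k)\ge T^2v(\xi_i)-O(\eps).
\]
Given $(R,i,j)$, choose such partners $k$ of $i$ and $l$ of $j$ that are distinct and lie in $V$. Both are ordinary for $V$. Now \eqref{rec} and \eqref{upper} give $f_{N\setminus R}(i,j)\ge T^2v(\xi_i)+T^2v(\xi_j)-O(\eps)$.
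\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Fix a small $\eps>0$. Since $s_n=d^{o(1)}$, \eqref{crude} and \eqref{ordprob} show that the following hold whp. Every signal column $i$ has $\|\xi_i\|\le\eps$ and is ordinary for $N$. Every edge between different signal pairs has weight at most $\eps$. Finally,
\begin{equation}\label{signal}
\big|\,\|U_{ij}\|-\sqrt{\theta_{ij}}\,\big|\le\eps\quad\text{for all }\{i,j\}\in S_n .
\end{equation}

(a) Consider a perfect matching that omits $h\ge1$ signal pairs. Let $R\subseteq N$ be the set of noise columns that it matches to signal columns. By \eqref{paths} and Lemma~\ref{prices},
\[
M(N\setminus R)\le M(N)-\sum_{k\in R}u(\xi_k)+h\eps .
\]
If a signal column $i$ is matched to $k\in R$, then \eqref{ord} gives $w_{ik}-u(\xi_k)\le u(0)+O(\eps)=b/2+O(\eps)$. So, apart from the signal pairs that it keeps, the matching has weight at most $M(N)+h\{b+O(\eps)\}$. By \eqref{signal}, if $\eps$ is small, this is strictly less than $M(N)$ plus the weight of the $h$ omitted pairs. Hence the matching is not optimal.

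(b) Let $\{i,j\}$ be the weakest signal pair. If $S_n\subseteq\widehat P_n$, then $\{i,j\}$ lies in an optimal matching of $N\cup\{i,j\}$, and so $w_{ij}=f_{N\cup\{i,j\}}(i,j)$. Step 1 of the last proof, with $V=N$, shows that the right side is at least $b-O(\eps)$ whp. For small $\eps$, this contradicts \eqref{signal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
We use a standard change of measure. Let $v$ be a unit eigenvector of $BB^*$ for $b$, and put $e=\langle v,\Phi_2\rangle/\sqrt b$. The function $e$ is bounded and centered in each argument, with $|e|=1$ and $\|Be\|^2=b$. Put $a=\sqrt{\theta\ell/b}$. In row $r$, give the signal pair the density $1+ac_re$ with respect to $F_0\otimes F_0$. This is a density for large $n$, it depends only on the class of the row, and its marginals are $F_0$. Also, $\theta_n=a^2\|Be\|^2/\ell=\theta$.

Let $P_{ij}$ be the distribution of the data when the signal pair is $\{i,j\}$, and let $P_0$ be the distribution with independent $F_0$ entries. Under $P_{ij}$, the variable $\log(dP_{ij}/dP_0)$ has mean $(1+o(1))a^2/2=(\theta/b+o(1))\log d$ and variance $O(\log d)$. So, for every $\eps>0$,
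\[
P_{ij}\big[\{i,j\}\in\widehat L_n\big]\le o(1)+d^{\theta/b+\eps}P_0\big[\{i,j\}\in\widehat L_n\big].
\]
If $|\widehat L_n|\le K$, the average of the right side over $\{i,j\}$ is at most $o(1)+Kd^{\theta/b+\eps}/\binom d2$. Take $K=d$ for (a). For (b), replace $\widehat L_n$ by the empty set unless it is a single pair, and take $K=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Part (a) follows from Lemma~\ref{typical}.

(b) By Lemma~\ref{mdp}, whp all triples $(\xi_i,\xi_j,\zeta_{ij})$ in $N$ are within $o(1)$ of the compact set $\{(Ax,Ay,Bz):|x|^2+|y|^2+|z|^2\le2\}$, and all $\xi_i$ are within $o(1)$ of $\cK$. By Lemma~\ref{prices}, all matched edges satisfy $w_{ij}\ge u(\xi_i)+u(\xi_j)-o(1)$. If we choose preimages of least norm, any limit point of such triples satisfies \eqref{constraints}. This proves (b).

(c) It is enough to consider one point $W(x,y,z)$ of $\cW^\circ$, and we may take $x,y,z$ to be preimages of least norm. Split $N$ into two halves. Let $X$ count the pairs $(i,j)$ of regular columns, one from each half, for which $\xi_i,\xi_j,\zeta_{ij}$ are within $\eps$ of $Ax,Ay,Bz$. By Lemma~\ref{mdp}, a pair is counted with probability at least $d^{-|x|^2-|y|^2-|z|^2-o(1)}$, so $EX\to\infty$. Fix $\eta>0$. If $\eps$ is small, the conditional probability is at most $d^{-|y|^2-|z|^2+\eta}$ given column $i$, and at most $d^{-|x|^2-|z|^2+\eta}$ given column $j$. Disjoint pairs are independent. Hence, for small $\eta$,
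\[
\frac{{\rm Var}\,X}{(EX)^2}\le\frac1{EX}+d^{|x|^2-1+\eta+o(1)}+d^{|y|^2-1+\eta+o(1)}\to0 .
\]
By \eqref{ordprob} and Markov's inequality, whp some counted pair has both members ordinary for $N\setminus\{i,j\}$. For this pair, Lemma~\ref{prices} and \eqref{ord} bound the inner maximum in \eqref{rec} by $u(Ax)+u(Ay)+O(\eps)$. For small $\eps$, this is less than $w_{ij}=W(x,y,z)+O(\eps)$. So the pair lies in every optimal matching.

For the last claim, $W(x,y,z)\le\Lambda(|x|^2+|y|^2+|z|^2)$ gives the upper bound. The operator defining $\Lambda$ commutes with $J$, so it has a unit top eigenvector $v$ with $Jv=\pm v$. For $t<2$, take $(x,y,z)=\sqrt{t/\Lambda}\,(A^*v,A^*Jv,B^*v)$. Then $|x|^2+|y|^2+|z|^2=t$, $|x|=|y|<1$ and $W(x,y,z)=t\Lambda$. The second moment argument in (c) did not use the last constraint in \eqref{constraints}, so whp some pair has weight close to $t\Lambda$.
\end{proof}

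\begin{proof}[\bf Proof of Theorem \ref{thm4}]
If $S_n\subseteq\widehat P_n$, then the rest of $\widehat P_n$ is an optimal matching of $N$. Under the first condition, this happens whp by Theorem~\ref{thm1}. By Theorem~\ref{thm3}, the matched noise weights then lie in $[b-o(1),\kappa^++o(1)]$, and their consecutive ratios are at most $g+o(1)$. By \eqref{signal}, the signal weights are $(1+o(1))\theta_{ij}$ uniformly. So they exceed all matched noise weights, and their consecutive ratios are at most $(1+o(1))\rho_n$. The ratio between the two groups is at least $(1-o(1))\theta_n/\kappa^+$, which exceeds both bounds.

For the second claim, $\widehat S_n=S_n$ requires that $S_n\subseteq\widehat P_n$ and that every signal weight exceeds every matched noise weight. By Theorem~\ref{thm3}(c) and \eqref{signal}, this has probability tending to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm5}]
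{\it Step 1: spectra.} Here $\Phi(s,t)=\Psi(s)\otimes\Psi(t)$, where $\langle\Psi(s),\Psi(t)\rangle=k(s,t)=e^{-(s-t)^2/2}$. Put $\mu=E\Psi(Z)$ and $Dx=E[x(Z)\{\Psi(Z)-\mu\}]$. Then $Ax=Dx\otimes\mu$ and $B=D\otimes D$.

On $L^2(F_0)$, the kernel $k$ has eigenvalues $\varphi^{-2j-1}$, $j\ge0$, with eigenfunctions of the parity of $j$ \citep[Section 4.3.1]{rasmussen2006}. Centering a kernel compresses it to the functions of mean zero. This leaves the odd eigenfunctions unchanged, and by interlacing the new top eigenvalue is at most the old second one. So $D^*D$ has top eigenvalue $\nu=\varphi^{-3}$, with an odd unit eigenfunction $e_1$, and $b=\nu^2$. The same argument for $k\otimes k$ gives $\Lambda=\varphi^{-4}$.

Let $(e_j)$ be an orthonormal eigenbasis of $D^*D$ consisting of odd and even functions, with eigenvalues $\nu_j$. Coordinates refer to this basis, and $x_{\rm e}$ denotes the even part of $x$. For iid $Z_i\sim N(0,1)$, Gaussian integration gives $Ek(Z_1,Z_2)^2=5^{-1/2}$, and $E\prod_{i=1}^{j}k(Z_i,Z_{i+1})=3^{-1/2},\,8^{-1/2},\,21^{-1/2}$ for $j=1,2,3$. Let $\beta^2$ be the sum of $\nu_j^2$ over the even eigenfunctions. The function $h=D^*\mu$ is even, and we put $\sigma=|h|$. Then $\|\mu\|^2=3^{-1/2}$ and
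\begin{align*}
\beta^2&=5^{-1/2}-2\cdot8^{-1/2}+3^{-1}-\varphi^{-6}/(1-\varphi^{-8})=0.016500\ldots,\\
\sigma^2&=8^{-1/2}-3^{-1}=0.020220\ldots,\\
\|Dh\|^2&=21^{-1/2}-2\cdot24^{-1/2}+27^{-1/2}=0.0024196\ldots
\end{align*}
In particular, every even eigenvalue is at most $\beta<\nu$.

{\it Step 2: a dual formula.} Let $a=Ax+JAy$. Then $B^*a=D^*Dx\otimes h+h\otimes D^*Dy$ is orthogonal to $e_1\otimes e_1$, which spans the top eigenspace of $B^*B$. So, for $\lambda\ge b$, the vector $z_\lambda=(\lambda-B^*B)^{-1}B^*a$ is well defined in the orthogonal complement of $e_1\otimes e_1$, and
\[
Q_\lambda(a):=\max_z\{\|a+Bz\|^2-\lambda|z|^2\}=\|a\|^2+\langle B^*a,z_\lambda\rangle .
\]
Either $|z_\lambda|=1$ for some $\lambda\ge b$, or $|z_b|<1$ and adding a multiple of $e_1\otimes e_1$ gives a maximizer of unit norm for $\lambda=b$. Hence $\Omega(a,1)=\min_{\lambda\ge b}\{\lambda+Q_\lambda(a)\}$. In coordinates,
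\[
Q_\lambda(Ax)=\sum_jx_j^2q_\lambda(\nu_j),\qquad q_\lambda(s)=s\|\mu\|^2+\sum_k\frac{s^2h_k^2}{\lambda-s\nu_k},
\]
and
\begin{equation}\label{cross}
Q_\lambda(Ax+JAy)-Q_\lambda(Ax)-Q_\lambda(Ay)=2\sum_{j,k}\frac{\lambda\,x_jh_jy_kh_k}{\lambda-\nu_j\nu_k}\le2\chi|x_{\rm e}||y_{\rm e}|.
\end{equation}
Sums involving $h$ run over even eigenfunctions, and $\chi=\sigma^2b/(b-\beta^2)<0.0288$. For even $e_j$ and all $\lambda\ge b$,
\begin{equation}\label{even}
q_\lambda(\nu_j)\le\beta\|\mu\|^2+\beta^2\sigma^2/(b-\beta^2)<0.0827 .
\end{equation}

Put $\kappa_1=\Omega(Ae_1,1)=\lambda_*+q_*$, where $\lambda_*$ is the minimizer and $q_*=q_{\lambda_*}(\nu)$. The choices $z=e_1\otimes h/\sigma$ and $\lambda=\nu(\beta+\sigma)\ge b$ give
\[
0.2316<\nu\big(\|\mu\|^2+2\sigma+\|Dh\|^2/\sigma^2\big)\le\kappa_1\le\nu\big(\|\mu\|^2+2\sigma+\beta\big)<0.2338 .
\]
Also, $q_*\ge\nu\|\mu\|^2>0.136$, and therefore $q_*>\lambda_*$.

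For any $x$ and $y$, let $\lambda_x$ and $\lambda_y$ be the minimizers for $\Omega(Ax,1)$ and $\Omega(Ay,1)$, and put $\lambda=\max\{\lambda_x,\lambda_y\}\le\lambda_x+\lambda_y-b$. Since $Q_\lambda$ decreases in $\lambda$, we have $u_0(Ax)+u_0(Ay)\ge\lambda+Q_\lambda(Ax)+Q_\lambda(Ay)$. By \eqref{cross},
\begin{equation}\label{key}
W(x,y,z)-u_0(Ax)-u_0(Ay)\le\lambda(|z|^2-1)+2\chi|x_{\rm e}||y_{\rm e}|\quad\text{for some }\lambda\ge b .
\end{equation}

{\it Step 3: $\cW\subseteq[b,\kappa_1]$.} Let $(x,y,z)$ satisfy \eqref{constraints}. Put $t=|x|^2+|y|^2$ and $\tau=|x_{\rm e}|^2+|y_{\rm e}|^2$. Using \eqref{cross} and \eqref{even} at $\lambda_*$, we get
\[
W(x,y,z)\le\lambda_*(2-t)+q_*(t-\tau)+0.1115\,\tau=\kappa_1+(q_*-\lambda_*)(t-1)-(q_*-0.1115)\tau .
\]
If $t\le1$, this is at most $\kappa_1$. If $t>1$, then $u\ge u_0$ and \eqref{key} give $b(t-1)\le\chi\tau$, so that $t-1\le0.517\,\tau$. In that case,
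\[
W(x,y,z)-\kappa_1\le(0.1115-0.483\,q_*-0.517\,\lambda_*)\tau\le(0.1115-0.483\,\kappa_1)\tau\le0 .
\]
The case $t\le1$ did not use the last constraint in \eqref{constraints}. With $y=0$, it shows that $\kappa=\kappa_1$.

{\it Step 4: $\cW^\circ$ is dense in $[b,\kappa]$.} If $x$ is odd, then \eqref{key} gives $Tu_0(Ax)\le u_0(Ax)$. Since $u_0\le u\le Tu_0$, we get $u(Ax)+u(0)=\Omega(Ax,1)$. Take $x=se_1$ and $y=0$. For $0\le s\le1$, the value $\Omega(sAe_1,1)$ lies in $\cW$. For $s<1$, it lies in the closure of $\cW^\circ$ by \eqref{slope}, because $|z|^2$ may exceed one. This value moves continuously from $b$ to $\kappa$ as $s$ goes from $0$ to $1$. Hence $\kappa^-=\kappa^+=\kappa$ and $g=1$, and Theorem~\ref{thm4} gives the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm6}]
By Theorems~\ref{thm1} and~\ref{thm3}(a), whp $S_n\subseteq\widehat P_n$ and the median matched weight is $b+o(1)$. Since $\sum c_r=0$, the Hoeffding decomposition gives
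\[
m\widetilde\cE_{ij}/\ell=\|\zeta_{ij}-\Delta_{ij}-J\Delta_{ji}\|^2,\qquad\Delta_{ij}=\frac1{n\sqrt\ell}\sum_{r,r'}c_r\Phi_2(Z_{ri},Z_{r'j}).
\]

Let $i,j\in N$. Given column $j$, $\Delta_{ij}$ is a normalized sum with $Y_r=g_j(Z_{ri})$, where $g_j=n^{-1}\sum_{r'}\Phi_2(\cdot,Z_{r'j})$. By (I), the $L^2(F_0;\cH)$ norm of $g_j$ is at most $\delta_n$ wop. Lemma~\ref{mdp}, with $L=0$ and $t=2$, shows that whp $\Delta_{ij}=o(1)$ uniformly over $N$. With $L=B$, it shows that $\|\zeta_{ij}\|^2\le2b+o(1)$ uniformly over $N$. So, whp no noise pair is retained.

Now let $\{i,j\}\in S_n$. The terms of $\Delta_{ij}$ with $r=r'$ contribute $O((n\ell)^{-1/2})$. Two of the remaining terms are orthogonal in $L^2$ unless they involve the same two rows. Hence $E\|\Delta_{ij}\|^2=O(1/(n\ell))$. Changing one row changes $\Delta_{ij}$ by $O((n\ell)^{-1/2})$, so (I) gives $P[\|\Delta_{ij}\|>\eps]\le d^{-c\eps^2}$. Since $s_n=d^{o(1)}$, whp the vectors $\Delta_{ij}$, $\Delta_{ji}$, $\xi_i$ and $\xi_j$ are $o(1)$ uniformly over $S_n$. By \eqref{signal}, $(m\widetilde\cE_{ij}/\ell)^{1/2}=\sqrt{\theta_{ij}}+o(1)$ uniformly over $S_n$. So, whp every signal pair is retained.
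\end{proof}

\end{document}
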